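# When Is the Fisher IPM a Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher IPM compares two distributions through a critic normalized by its pooled second moment. Because the normalization depends on the pair being compared, the usual proof of the triangle inequality does not apply. We show that the triangle inequality is governed by the Möbius group acting on the output of the critic. A Fisher IPM keeps both the triangle inequality and the outlier robustness of the Chi-squared distance if and only if the closure of its critic class is invariant under *clipped Möbius maps*. No convexity or smoothness of the class is assumed. Every nontrivial fixed ReLU architecture violates the triangle inequality, whatever its size, and the same holds for the square root of the original GAN objective. For the Fisher IPM, one output activation with one learned shape parameter repairs any architecture exactly, and gives the smallest robust repair.

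## 1 Introduction

A Generative Adversarial Network (GAN) [2] fits a generator by minimizing a discrepancy that a critic computes. When the discrepancy is an Integral Probability Metric (IPM) [3], the triangle inequality holds for every critic class. General variational discrepancies come with no such guarantee [4]. Mroueh and Sercu [1] introduced the Fisher IPM, which constrains the second moment of the critic under the mixture of the two distributions. They proved that at full capacity it equals the symmetric Chi-squared distance $\chi_2$, a classical metric [6]. The square root of the Jensen–Shannon divergence is also a metric [7].

These facts concern unrestricted critics, whereas training uses a restricted class [8]. Some restricted constructions are metrics for simple reasons. Normalizing by a *fixed* measure, as the generalized Fisher IPM of [5] allows, gives back an ordinary IPM. The square root of the set-indexed Hellinger discrepancy of Compton and Li [9] is a supremum of pseudometrics.

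Neither reason applies to the Fisher IPM $d$. Take affine critics on $\{-1,0,1\}$, with $P=\delta_0$, $Q=\frac12(\delta_{-1}+\delta_1)$ and $R=\delta_1$. Then
$$d(P,Q)=0,\qquad d(Q,R)=2/\sqrt3,\qquad d(P,R)=2 .$$
We ask which critic classes make the Fisher IPM a metric. To our knowledge this question has not been studied. Throughout, a "metric" may vanish on distinct distributions, as an IPM may.

Our contributions are the following.

1. We characterize the critic classes whose Fisher IPM is a robust metric (Theorem 1). Robustness is equivalent to closure under clipping. Given robustness, the triangle inequality is equivalent to closure under Möbius maps.
2. We show that the triangle inequality alone forces Möbius invariance on finite sets, for the Fisher IPM and for a family of GAN losses that includes the original one (Theorem 2). This rules out fixed ReLU architectures (Corollary 1).
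3. We give an output layer, the *Möbius head*, that turns any Fisher IPM into a robust metric, and we show that it is minimal (Corollary 2). Section 4 derives guarantees for the generator.

**Table 1: The Fisher IPM for several critic classes.**

| Critic class | Triangle inequality | Robust | Finitely many parameters |
|---|---|---|---|
| Fixed, affinely dependent feature vectors | ✗, even up to a constant | ✗ | ✓ |
| ReLU network | ✗ | iff its closure admits clipping | ✓ |
| ReLU network with clipped output | ✗, but holds up to $\sqrt2$ | ✓ | ✓ |
| All functions ($\chi_2$) | ✓ | ✓ | ✗ |
| **Any network with Möbius head** | ✓ | ✓ | ✓ |

## 2 Fisher IPM and Transformations of the Critic

### 2.1 Arbitrary critic classes: General framework

**Fisher IPM.** Let $\mathcal X$ be a Borel subset of a Euclidean space. For a distribution $M$ on $\mathcal X$, write $Mf=\int f\,dM$, and let $\|\cdot\|_M$ be the norm of $L^2(M)$. A *critic class* $\mathcal F$ is a nonempty set of bounded measurable functions such that $af+b\in\mathcal F$ for all $f\in\mathcal F$ and $a,b\in\mathbb R$. In a network, this says that the last layer has a free scale and bias. The Fisher IPM [1] is
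$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\frac{Pf-Qf}{\sqrt{\frac12Pf^2+\frac12Qf^2}},\qquad \frac00:=0 .$$
It is symmetric. By [1], it is at most
$$\chi_2(P,Q)=\Big(\int \frac{2(p-q)^2}{p+q}\Big)^{1/2},$$
with equality when $\mathcal F$ contains all bounded measurable functions.

**Two properties.** We consider the triangle inequality and robustness to outliers, each required for all distributions:
$$d_{\mathcal F}(P,R)\le d_{\mathcal F}(P,Q)+d_{\mathcal F}(Q,R),\tag{T}$$
$$|d^2_{\mathcal F}(P,Q)-d^2_{\mathcal F}(P,Q')|\le 8\,\mathrm{TV}(Q,Q').\tag{R}$$
Here $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. Both hold for $\chi_2$. No class containing a nonconstant $f$ can improve the constant 8: if $f(x)\ne f(x')$, then
$$d^2_{\mathcal F}\big(\delta_x,(1-\epsilon)\delta_{x'}+\epsilon\delta_x\big)=4\,\frac{1-\epsilon}{1+\epsilon}.$$

**Closure.** Put $\rho_M(y)=\inf_{f\in\mathcal F}\|y-f\|_M$, so that $\rho_M(ay+b)=|a|\rho_M(y)$. Let $\overline{\mathcal F}$ be the set of bounded measurable $y$ such that $\rho_M(y)=0$ for every $M$. This is a critic class, and replacing $\mathcal F$ by $\overline{\mathcal F}$ changes neither $\rho_M$ nor $d_{\mathcal F}$.

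**Least squares form.** We will use the link with least squares GAN [10] noted in [1]. Let
$$L(u;P,Q)=P(1-u)^2+Q(1+u)^2 .$$
Optimizing over the scale of $u$ gives
$$d^2_{\mathcal F}(P,Q)=\sup_{u\in\mathcal F}\Big\{2(P-Q)u-\tfrac{P+Q}2u^2\Big\}=4-2\inf_{u\in\mathcal F}L(u;P,Q).\tag{1}$$
If $|y|\le1$ and $My=0$, expanding the squares gives
$$L\big(u;(1+y)M,(1-y)M\big)=2-2\|y\|_M^2+2\|u-y\|_M^2.\tag{2}$$

### 2.2 Neural networks with a Möbius head

Let $\mathrm{clip}_{[l,r]}(z)=\min\{r,\max\{l,z\}\}$. A *Möbius map* is a function $m(z)=(az+b)/(cz+e)$ with real coefficients and $ae\ne bc$. A *clipped Möbius map* is a function $m\circ\mathrm{clip}_{[l,r]}$, where $l\le r$ and $m$ has no pole in $[l,r]$. We denote the set of these maps by $\mathcal C$.

Up to affine changes of variable, they form the one-parameter family of activations
$$h_\kappa(z)=\min\Big\{1,\ \frac{z_+}{1+\kappa z_+}\Big\},\qquad 0\le\kappa<1,\quad z_+=\max\{z,0\}.$$

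**Lemma 1.** *The set $\mathcal C$ is closed under composition. It consists of the maps $z\mapsto a\,h_\kappa(\alpha z+\beta)+b$ with $a,b,\alpha,\beta\in\mathbb R$ and $0\le\kappa<1$.*

Adding a *Möbius head* to a critic class $\mathcal G$ produces
$$\mathcal H(\mathcal G)=\{a\,h_\kappa(g)+b:\ g\in\mathcal G,\ a,b\in\mathbb R,\ 0\le\kappa<1\}.$$
By Lemma 1, this is a critic class that contains $\mathcal G$ and is invariant under $\mathcal C$. Freezing $\kappa=0$ gives an ordinary clipped (hard tanh) output.

## 3 Theory

Our main result characterizes the two properties in terms of the critic class. Proofs are in Appendix B.

**Theorem 1 (Robust Fisher metrics).** *Let $\mathcal F$ be any critic class.*

1. *(R) holds if and only if $\overline{\mathcal F}$ is closed under clipping. In that case*
$$d_{\mathcal F}(P,R)\le\sqrt2\,\big(d_{\mathcal F}(P,Q)+d_{\mathcal F}(Q,R)\big).$$
2. *(T) and (R) both hold if and only if $\psi\circ f\in\overline{\mathcal F}$ for all $\psi\in\mathcal C$ and $f\in\overline{\mathcal F}$.*

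The Möbius group appears for the following reason. Take three nearby distributions for which one critic $f$ is optimal to leading order in all three comparisons. The triangle inequality is then tight to leading order. The next term is proportional to $\langle e,f^2\rangle$, where $e$ is a normal vector to $\mathcal F$ at $f$, and we can arrange for it to have either sign. So it must vanish, and $f^2$ must be tangent to $\mathcal F$. The flow of the vector field $\dot f=f^2$ is $f/(1-\tau f)$.

The converse is a global statement. We split a critic for $(P,R)$ into two Möbius images, one for $(P,Q)$ and one for $(Q,R)$. Clipping them at suitably distributed random levels makes the required inequalities hold at every point, in expectation.

The obstruction needs neither robustness nor the quadratic loss. Let $\phi:\mathbb R\to\mathbb R$ be concave and $C^4$, with $\phi(0)=0$ and $\phi'(0)>0>\phi''(0)$. Define
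$$D_{\phi,\mathcal F}(P,Q)=\sup_{g\in\mathcal F}\ \{P\phi(g)+Q\phi(-g)\}.$$
The choice $\phi(z)=\log\frac2{1+e^{-z}}$ gives the original GAN objective, shifted to vanish at $P=Q$, with logits in $\mathcal F$. The choice $\phi(z)=1-e^{-z}$ gives the restricted squared Hellinger distance.

**Theorem 2 (The triangle inequality forces Möbius invariance).** *Let $S\subset\mathcal X$ be finite, and let $\mathcal F_S$ be the closure in $\mathbb R^S$ of the restrictions of $\mathcal F$. Suppose that $d_{\mathcal F}$ or $\sqrt{D_{\phi,\mathcal F}}$ satisfies the triangle inequality for distributions on $S$. Then $m\circ f\in\mathcal F_S$ for every $f\in\mathcal F_S$ and every Möbius map $m$ with no pole in $[\min f,\max f]$.*

**Corollary 1 (ReLU critics never give a metric).** *Let $\mathcal X$ be convex. Suppose that $\mathcal F$ contains a nonconstant function, and that along every segment each critic is continuous and piecewise affine with at most $N$ pieces. Then both $d_{\mathcal F}$ and $\sqrt{D_{\phi,\mathcal F}}$ violate the triangle inequality on some set of $2N+1$ points.*

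This covers fixed architectures built from affine layers, ReLU, LeakyReLU, max pooling and hard tanh. In particular, a ReLU network with clipped output satisfies (R) but not (T). With frozen features, where the Fisher IPM is a Mahalanobis distance between means [1], the failure is unbounded.

**Proposition 1 (Fixed features).** *Let $\mathcal F=\{\langle v,\Phi\rangle+b: v\in\mathbb R^k,\ b\in\mathbb R\}$ for a bounded measurable $\Phi:\mathcal X\to\mathbb R^k$. If the set $\Phi(\mathcal X)$ is affinely independent, then (T) holds. Otherwise (T) fails even when its right side is multiplied by an arbitrary constant.*

Although adding ReLU units never restores (T), learning the single parameter $\kappa$ does.

**Corollary 2 (The smallest robust repair).** *For every critic class $\mathcal G$, the Fisher IPM $d_{\mathcal H(\mathcal G)}$ satisfies (T) and (R), and $d_{\mathcal G}\le d_{\mathcal H(\mathcal G)}\le\chi_2$. Every Fisher IPM $d_{\mathcal F}\ge d_{\mathcal G}$ satisfying (T) and (R) also satisfies $d_{\mathcal F}\ge d_{\mathcal H(\mathcal G)}$.*

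## 4 Learning GANs with the Möbius Head

The generalization bound of [1] concerns the critic, for a fixed pair of distributions and under a sup-norm bound. With the triangle inequality, one sampling error controls all generators at once. As usual, we assume that the suprema below are measurable.

**Theorem 3 (Generalization of the generator).** *Let $\mathcal F=\mathcal H(\mathcal G)$, where $\mathcal G$ has pseudo-dimension $V$. Let $P_n$ be the empirical distribution of $n\ge V$ independent samples from any $P$, and put $\varepsilon_n=d_{\mathcal F}(P,P_n)$. For a universal constant $C$, with probability at least $1-\delta$,*
$$\sup_Q|d_{\mathcal F}(P_n,Q)-d_{\mathcal F}(P,Q)|=\varepsilon_n\le C\sqrt{\frac{V\log(en/V)+\log(1/\delta)}n}.$$
*If $\hat Q$ minimizes $d_{\mathcal F}(P_n,\cdot)$ over a family $\mathcal Q$, then*
$$d_{\mathcal F}(P,\hat Q)\le\inf_{Q\in\mathcal Q}d_{\mathcal F}(P,Q)+2\varepsilon_n .$$
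*If moreover $d_{\mathcal F}=\chi_2$ on $\mathcal Q\times\mathcal Q$, then*
$$\chi_2(P,\hat Q)\le3\inf_{Q\in\mathcal Q}\chi_2(P,Q)+2\varepsilon_n .$$

The last hypothesis holds when $\mathcal F$ contains the optimal critics between pairs of *generators*. Nothing is assumed about the optimal critic against the data.

Given Theorem 1, the proof in Appendix C uses standard tools: the minimum distance argument of Yatracos [12] and an offset symmetrization as in [14]. Guarantees of this kind in Hellinger distance are known for other estimators [9, 13], and we claim no new rate. Theorem 3 shows that they hold for the minimizer of the Fisher GAN objective itself.

## 5 Conclusion

The Fisher IPM is a robust metric exactly when the closure of its critic class is invariant under clipped Möbius maps. Fixed ReLU architectures never have this invariance, and a one-parameter activation supplies it. For classes that violate (R), Theorem 2 gives only a necessary condition for (T), and we have not determined whether (T) by itself implies (R). Our results concern the objective, and we make no claim about the effect of the head on training dynamics.

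---

# Supplementary Material

## A Fisher IPM and Other GAN Losses

Near the diagonal, each $D_{\phi,\mathcal F}$ agrees with a multiple of $d_{\mathcal F}^2$ through third order.

**Lemma 2.** *Let $M$ be uniform on a finite set $S$. Uniformly over $P,Q$ with $M$-densities $p,q\in[1-\epsilon,1+\epsilon]$, as $\epsilon\to0$,*
$$D_{\phi,\mathcal F}(P,Q)=\frac{\phi'(0)^2}{4|\phi''(0)|}\,d^2_{\mathcal F}(P,Q)+O(\epsilon^4).$$

*Proof.* The objective is the average over $x\in S$ of $\psi_x(g(x))$, where
$$\psi_x(z)=p(x)\phi(z)+q(x)\phi(-z).$$
Each $\psi_x$ is concave, with $\psi_x(0)=0$, $\psi_x'(0)=O(\epsilon)$, and $\psi_x''\le-c<0$ on a fixed neighborhood of 0. Hence $\psi_x\le C\epsilon^2$ everywhere.

Since $0\in\mathcal F$, only critics with nonnegative objective matter. For such a critic, each term is at least $-C|S|\epsilon^2$, which forces $g(x)=O(\epsilon)$. The same reasoning applies with $\psi_x$ replaced by its Taylor polynomial
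$$\phi'(0)(p-q)z+\tfrac12\phi''(0)(p+q)z^2 .$$
For $z=O(\epsilon)$, the two differ by $\frac16\phi'''(0)(p-q)z^3+O(z^4)=O(\epsilon^4)$. Optimizing the quadratic objective over the scale of $g$ gives the claim. ∎

## B Proofs

### B.1 Proof of Lemma 1

Consider $m'\circ\mathrm{clip}_{I'}\circ m\circ\mathrm{clip}_I$. Since $m$ is continuous and monotone on $I$, the set $I''=I\cap m^{-1}(I')$ is empty or a compact interval. If it is empty, the composition is constant. Otherwise it equals $(m'\circ m)\circ\mathrm{clip}_{I''}$, and $m'\circ m$ has no pole in $I''$.

The map $h_\kappa$ is $z/(1+\kappa z)$ composed with clipping to $[0,1/(1-\kappa)]$, and $\mathcal C$ is stable under affine changes of input and output. Conversely, such changes reduce a nonconstant element of $\mathcal C$ to the case $[l,r]=[0,1]$, $m(0)=0$, $m(1)=1$. Then
$$m(z)=\frac{\gamma z}{1+(\gamma-1)z}\quad\text{for some }\gamma>0 .$$
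Conjugating by $z\mapsto1-z$ replaces $\gamma$ by $1/\gamma$, so we may assume $\gamma\ge1$. The map is then $h_{1-1/\gamma}(\gamma z)$. ∎

### B.2 Sufficiency in Theorem 1

Put $A(z)=2z-z^2$ and $B(z)=2z+z^2$. By (1),
$$d^2_{\mathcal F}(P,Q)=2\sup_{u\in\mathcal F}\{PA(u)-QB(u)\}.\tag{3}$$

**Lemma 3 (Splitting a critic).** *Let $s,t>0$ with $s+t=1$. There are uniformly bounded random maps $U_1,U_2\in\mathcal C$ such that, with $\lambda=1$ and for all $z\in[-1,1]$,*
$$\mathbb EA(U_1(z))\ge\lambda sA(z),\qquad \mathbb EB(U_2(z))\le\lambda tB(z),\qquad \frac{\mathbb EB(U_1(z))}s\le\frac{\mathbb EA(U_2(z))}t.\tag{4}$$
*With $\lambda=\frac12$, they can be chosen to be multiples of clipping maps.*

*Proof.* We first treat $z\in[0,1]$. Let $m_1,m_2$ be smooth with $m_i(0)=0$, and let $S_1,S_2:[0,1)\to[0,1]$ be continuous and nonincreasing. Take random $\tau_i\in[0,1]$ with $\Pr(\tau_i>v)=S_i(v)$, and set $U_i(z)=m_i(z\wedge\tau_i)$. For smooth $G$ with $G(0)=0$,
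$$\mathbb EG(U_i(z))=\int_0^zG'(m_i(v))\,m_i'(v)\,S_i(v)\,dv .$$
So (4) holds on $[0,1]$ provided that, for all $v\in[0,1)$,
$$\begin{gathered}S_1(1-m_1)m_1'\ge\lambda s(1-v),\qquad S_2(1+m_2)m_2'\le\lambda t(1+v),\\ \frac{S_1(1+m_1)m_1'}s\le\frac{S_2(1-m_2)m_2'}t.\end{gathered}\tag{5}$$

**The case $\lambda=1$.** Put $\alpha=t/2$ and $\beta=s/2$, and choose
$$m_1=\frac{sv}{1+\alpha v},\qquad m_2=\frac{tv}{1-\beta v},$$
$$S_1=\frac{(1-v)(1+\alpha v)^3}{1-v+3\alpha v},\qquad S_2=\frac{(1+v)(1-\beta v)^3}{1+v-3\beta v}.$$
Both $S_i$ are positive and equal 1 at $v=0$. Their logarithmic derivatives are
$$\frac{3\alpha}{1+\alpha v}-\frac{3\alpha}{(1-v)(1-v+3\alpha v)},\qquad \frac{3\beta}{(1+v)(1+v-3\beta v)}-\frac{3\beta}{1-\beta v}.$$
These are nonpositive, because $\alpha,\beta\le\frac12$ gives
$$(1-v)(1-v+3\alpha v)\le(1-v)(1+\tfrac v2)\le1,$$
$$(1+v)(1+v-3\beta v)\ge(1+v)(1-\tfrac v2)\ge1 .$$
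Thus the $S_i$ are admissible. Next,
$$(1-m_1)m_1'=\frac{s(1-v+3\alpha v)}{(1+\alpha v)^3},\qquad(1+m_2)m_2'=\frac{t(1+v-3\beta v)}{(1-\beta v)^3},$$
so the first two conditions of (5) are equalities. The third becomes
$$(1-v)\frac{1+m_1}{1-m_1}\le(1+v)\frac{1-m_2}{1+m_2}.$$
Since $0\le m_i<1$, this is equivalent to $m_1+m_2\le v(1+m_1m_2)$. That inequality follows from the identity
$$v(1+m_1m_2)-m_1-m_2=\frac{3st\,v^3}{4(1+\alpha v)(1-\beta v)} .$$

**The case $\lambda=\frac12$.** Choose
$$m_1=\frac{sv}2,\qquad m_2=\frac{tv}2,\qquad S_1=\frac{2-tv}{2+sv},\qquad S_2=1 .$$
The second condition of (5) is clear, and the third is an equality. The first follows from
$$(2-tv)(2-sv)\ge4-2v\ge2(1-v)(2+sv).$$

**Negative arguments.** Mark with a tilde the same construction with $s$ and $t$ exchanged. For $z<0$, set $U_1(z)=-\tilde U_2(-z)$ and $U_2(z)=-\tilde U_1(-z)$. Since $A(-z)=-B(z)$, the inequalities (4) for the tilde maps at $-z$ give (4) at $z$.

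In both cases $-\tilde m_2(-z)=m_1(z)$ and $-\tilde m_1(-z)=m_2(z)$. Therefore
$$U_1=m_1\circ\mathrm{clip}_{[-\tilde\tau_2,\tau_1]},\qquad U_2=m_2\circ\mathrm{clip}_{[-\tilde\tau_1,\tau_2]} .$$
Neither $m_i$ has a pole in $[-1,1]$, so these maps have the stated form. ∎

*Proof of sufficiency.* Replace $\mathcal F$ by $\overline{\mathcal F}$, and suppose it is closed under clipping. Clipping $u$ to $[-1,1]$ increases neither $(1-u)^2$ nor $(1+u)^2$. So (1) and (3) may be restricted to $|u|\le1$. For such $u$ we have $0\le(1+u)^2\le4$, and hence
$$|L(u;P,Q)-L(u;P,Q')|\le4\,\mathrm{TV}(Q,Q').$$
By (1), this proves (R).

Take $\lambda=1$ if $\mathcal F$ is invariant under $\mathcal C$, and $\lambda=\frac12$ otherwise. For $u\in\mathcal F$ with $|u|\le1$, the random critics $u_i=U_i\circ u$ belong to $\mathcal F$. By (3), Fubini's theorem and (4),
$$\begin{aligned}\frac{d^2_{\mathcal F}(P,Q)}{2s}+\frac{d^2_{\mathcal F}(Q,R)}{2t}&\ge P\,\frac{\mathbb EA(u_1)}s+Q\Big(\frac{\mathbb EA(u_2)}t-\frac{\mathbb EB(u_1)}s\Big)-R\,\frac{\mathbb EB(u_2)}t\\&\ge\lambda\big(PA(u)-RB(u)\big).\end{aligned}$$
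Take the supremum over $u$ and the infimum over $s$. Since $\inf_s\{a^2/s+b^2/(1-s)\}=(a+b)^2$ for $a,b\ge0$, we obtain
$$\sqrt\lambda\,d_{\mathcal F}(P,R)\le d_{\mathcal F}(P,Q)+d_{\mathcal F}(Q,R).\qquad∎$$

### B.3 Robustness forces clipping

This subsection and the next bound the growth of a squared distance to $\mathcal F$ along a flow, and then apply Gronwall's inequality. That device comes from the Bony–Brezis theory of invariant sets [11].

Assume (R), and let $f\in\overline{\mathcal F}$ be nonconstant. By affine invariance we may take $\inf f=0$ and $\sup f=1$. It suffices to prove $\rho_\mu(f\wedge c_0)=0$ for each distribution $\mu$ and each $c_0\in(0,1)$, since clipping from below follows by a change of sign. Constants $C$ below depend only on $c_0$.

**A family of centered targets.** Fix $0<\eta<\min\{c_0/4,\,1-c_0\}$. Choose points with $f(x_-)\le\eta$ and $f(x_+)\ge1-\eta$. For $c\in[c_0,1-\eta]$, define
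$$y_c=\frac{2(f\wedge c)}c-1,\qquad\theta_c=\frac{3+\mu y_c}{4(1-y_c(x_-))},\qquad M_c=\tfrac14\mu+\theta_c\delta_{x_-}+(\tfrac34-\theta_c)\delta_{x_+}.$$
Then $|y_c|\le1$, $y_c(x_+)=1$ and $0\le1+y_c(x_-)\le2\eta/c_0\le\frac12$. Hence $\theta_c\in[\frac14,\frac23]$ and $M_cy_c=0$.

The map $c\mapsto\theta_c$ is $C$-Lipschitz, so $M_{c'}\le(1+C|c-c'|)M_c$. It follows that
$$D(c)=\rho_{M_c}(f\wedge c)^2$$
is Lipschitz. Also $D(1-\eta)\le\eta^2$, because $f\in\overline{\mathcal F}$.

**Contaminating the top level set.** Fix $c$, drop the subscripts, and let $T=\{f\ge c\}=\{y=1\}$. For $0<\epsilon\le\frac18$, consider the distributions
$$P=(1+y)M,\qquad Q=(1-y)M,\qquad Q'=Q+\epsilon\big(1_TM-M(T)\delta_{x_-}\big).$$
Since $\mathrm{TV}(Q,Q')=\epsilon M(T)$, property (R) together with (1) and (2) gives
$$\inf_{u\in\mathcal F}L(u;P,Q')\le2-2\|y\|_M^2+2\rho_M(y)^2+4\epsilon M(T).\tag{6}$$
For $u\in\mathcal F$, put $w=u-y+\epsilon1_T$. On $T$ we have $(1+u)^2\ge4+4(u-y)$. Since $x_-\notin T$ and $M(\{x_-\})\ge\frac14$, we also have
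$$(1+u(x_-))^2\le8\eta^2/c_0^2+8\|w\|_M^2 .$$
Inserting both bounds and using (2),
$$L(u;P,Q')\ge2-2\|y\|_M^2+4\epsilon M(T)+(2-8\epsilon)\|w\|_M^2-2\epsilon^2-8\epsilon\eta^2/c_0^2 .$$
Comparison with (6) yields
$$(1-4\epsilon)\,\rho_M(y-\epsilon1_T)^2\le\rho_M(y)^2+4\epsilon\eta^2/c_0^2+\epsilon^2 .$$

**Lowering the level.** Multiply by $c^2/4$ and set $h=c\epsilon/2$. Then
$$\rho_{M_c}\big((f\wedge c)-h1_T\big)^2\le D(c)+Ch\big(D(c)+\eta^2\big)+Ch^2 .$$
The functions $(f\wedge c)-h1_T$ and $f\wedge(c-h)$ differ by at most $h$, and only on $\{c-h<f<c\}$. Their distance in $L^2(M_c)$ is therefore $o(h)$. Using $M_{c-h}\le(1+Ch)M_c$, we obtain, for $c>c_0$,
$$D(c-h)\le D(c)+Ch\big(D(c)+\eta^2\big)+o(h).$$
Thus $-D'\le C(D+\eta^2)$ almost everywhere, and Gronwall's inequality gives $D(c_0)\le C\eta^2$. Finally $\rho_\mu(f\wedge c_0)^2\le4D(c_0)$, and $\eta$ is arbitrarily small. This completes part 1 of Theorem 1. ∎

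### B.4 The triangle inequality forces Möbius maps

Define
$$\Delta(P,Q,R)=2d^2_{\mathcal F}(P,Q)+2d^2_{\mathcal F}(Q,R)-d^2_{\mathcal F}(P,R).$$
Property (T) implies $\Delta\ge0$.

**Lemma 4.** *Suppose that $M$ has finite support, or that $\mathcal F$ is closed under clipping. Suppose that, for some $C_0$ and all small $\epsilon$, we have $\Delta(P,Q,R)\ge-C_0\epsilon^4$ whenever $P,Q,R$ have $M$-densities in $[1-\epsilon,1+\epsilon]$. If $y$ is bounded and $\rho_M(y)=0$, then $\rho_M(m\circ y)=0$ for every Möbius map $m$ with no pole in $[\inf y,\sup y]$.*

*Proof.* Norms and inner products are those of $L^2(M)$, and $\rho=\rho_M$. We first show that for *every* measurable $y$ with $|y|\le K$, and all $0\le h\le1$,
$$\rho(y+hy^2)^2\le(1+Ch)\rho(y)^2+Ch^2.\tag{7}$$
Constants depend only on $K$, $M$ and $C_0$.

**An almost nearest critic.** For small $\epsilon>0$, choose $f\in\mathcal F$ with $\|y-f\|^2\le\rho(y)^2+\epsilon^2$. We may assume $|f|\le C$ almost everywhere. This is automatic when $M$ has finite support, and otherwise we clip $f$ to $[-K,K]$. Adding a constant to $f$, we may also assume that $e=y-f$ has mean zero.

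Put $f_0=f-Mf$. For $g\in\mathcal F$, comparing $f$ with the competitor $g+Mf$ gives
$$2\langle e,g-f_0\rangle\le\|g-f_0\|^2+\epsilon^2.\tag{8}$$
Taking $g=(1\pm\epsilon)f_0$ shows that $\langle e,f_0\rangle=O(\epsilon)$.

**Expanding the Fisher IPM.** For $\theta\in[0,\frac12]$, let $a_\theta=f_0+\theta e$. Suppose that two distributions satisfy
$$P'-Q'=\beta a_\theta M,\qquad\tfrac12(P'+Q')=(1+\epsilon z)M,$$
where $\beta>0$ and $|z|\le C$. By (1) and scale invariance,
$$\beta^{-2}d^2_{\mathcal F}(P',Q')=\sup_{g\in\mathcal F}\big\{2\langle a_\theta,g\rangle-M[(1+\epsilon z)g^2]\big\}.$$
The value at $g=f_0+w$ exceeds the value at $g=f_0$ by
$$2\theta\langle e,w\rangle-\|w\|^2-2\epsilon M(zf_0w)-\epsilon M(zw^2).$$
By (8), for small $\epsilon$ this is at most $\frac12\epsilon^2-\frac14\|w\|^2+C\epsilon\|w\|$, which is bounded above by a constant times $\epsilon^2$. Since $f_0\in\mathcal F$, we conclude that
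$$\beta^{-2}d^2_{\mathcal F}(P',Q')=\|f_0\|^2+2\theta\langle e,f_0\rangle-\epsilon M(zf_0^2)+O(\epsilon^2).\tag{9}$$

**A nearly flat triangle.** For $\theta,\theta'\in[0,\frac12]$, take
$$P=(1+\epsilon a_\theta)M,\qquad Q=M,\qquad R=(1-\epsilon a_{\theta'})M .$$
Formula (9) applies to $(P,Q)$, $(Q,R)$ and $(P,R)$, with $(\beta,\theta,z)$ respectively equal to
$$\big(\epsilon,\theta,\tfrac12a_\theta\big),\qquad\big(\epsilon,\theta',-\tfrac12a_{\theta'}\big),\qquad\big(2\epsilon,\tfrac12(\theta+\theta'),\tfrac12(a_\theta-a_{\theta'})\big).$$
The first two terms of (9) cancel in $\Delta$, leaving
$$\Delta(P,Q,R)=\epsilon^3(\theta-\theta')\langle e,f_0^2\rangle+O(\epsilon^4).$$
Using the hypothesis with both $\theta-\theta'=\frac12$ and $\theta-\theta'=-\frac12$ gives $\langle e,f_0^2\rangle=O(\epsilon)$. Since $Me=0$ and $\langle e,f_0\rangle=O(\epsilon)$, also $\langle e,f^2\rangle=O(\epsilon)$. Therefore
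$$\langle e,y^2\rangle=\langle e,f^2\rangle+M[e^2(y+f)]\le C\epsilon+C\|e\|^2,$$
and
$$\rho(y+hy^2)^2\le\|e+hy^2\|^2\le(1+Ch)\|e\|^2+Ch\epsilon+Ch^2 .$$
Letting $\epsilon\to0$ proves (7).

**Integrating the flow.** Now let $\rho(y)=0$. After a translation and possibly a change of sign, we have $0\in[\inf y,\sup y]$, and $m$ is an affine function of $z/(1-\tau_0z)$ for some $\tau_0\ge0$ with $\tau_0\sup y<1$.

For $0\le\tau\le\tau_0$, the functions $y_\tau=y/(1-\tau y)$ are uniformly bounded, and $y_{\tau+h}=y_\tau+hy_\tau^2+O(h^2)$ uniformly. By (7), the Lipschitz function $D(\tau)=\rho(y_\tau)^2$ satisfies $D'\le CD$ almost everywhere. Since $D(0)=0$, we get $D(\tau_0)=0$. ∎

*Necessity in Theorem 1, part 2.* By part 1, $\overline{\mathcal F}$ is closed under clipping. For $f\in\overline{\mathcal F}$, apply Lemma 4 to the class $\overline{\mathcal F}$, the function $y=\mathrm{clip}_{[l,r]}\circ f$ and every $M$. This gives $m\circ\mathrm{clip}_{[l,r]}\circ f\in\overline{\mathcal F}$. ∎

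*Proof of Theorem 2.* Replace $\mathcal X$ by $S$, and take $M$ uniform. If $d_{\mathcal F}$ satisfies the triangle inequality, then $\Delta\ge0$. If $\sqrt{D_{\phi,\mathcal F}}$ does, then Lemma 2 gives $\Delta\ge-C_0\epsilon^4$ for densities in $[1-\epsilon,1+\epsilon]$. In both cases Lemma 4 applies. ∎

### B.5 Consequences

*Proof of Corollary 1.* Some $f\in\mathcal F$ is affine and nonconstant along some segment. Let $S$ consist of $2N+1$ equally spaced points of that segment. Every critic has an affine piece containing three consecutive points of $S$, so the product of its second differences along $S$ is zero. This identity passes to the closure $\mathcal F_S$.

For small $\tau>0$, however, $f/(1-\tau f)$ is strictly convex along the segment. Its restriction is thus not in $\mathcal F_S$, and Theorem 2 gives the result. ∎

*Proof of Proposition 1.* If $\Phi(\mathcal X)$ is affinely independent, then $\mathcal F$ consists of all functions of $\Phi$, and Theorem 1 applies.

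Otherwise choose a minimal set $S$ of points whose feature vectors are distinct and affinely dependent. Then $|S|\ge3$. The dependence is unique up to scale and has no zero coefficient. We can therefore write it as $P\Phi=Q\Phi$, where $P,Q$ are distributions whose supports partition $S$, and $Q$ charges at least two points $x,x'$. The restrictions of $\mathcal F$ to $S$ are exactly the functions with $Pf=Qf$. In particular $d_{\mathcal F}(P,Q)=0$.

Let $R=(1-\epsilon)P+\epsilon\delta_x$. Some critic equals 1 at $x$, equals $-Q(\{x\})/Q(\{x'\})$ at $x'$, and vanishes elsewhere on $S$. It gives $d_{\mathcal F}(P,R)\ge\sqrt{2\epsilon}$. On the other hand, every $g\in\mathcal F$ satisfies
$$|Rg-Qg|=\epsilon|g(x)-Qg|\le\epsilon\|g\|_Q/\sqrt{Q(\{x\})},$$
so $d_{\mathcal F}(Q,R)=O(\epsilon)$. Let $\epsilon\to0$. ∎

*Proof of Corollary 2.* The first claim follows from Lemma 1 and Appendix B.2. For minimality, fix $g\in\mathcal G$ and a distribution $M$. Put $y=a(g-Mg)$, with $a>0$ small enough that $|y|\le1$. By (1) and (2), at the pair $(1\pm y)M$ we have
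$$d^2_{\mathcal G}=4\|y\|_M^2,\qquad d^2_{\mathcal F}=4\|y\|_M^2-4\rho_M(y)^2 .$$
So $d_{\mathcal F}\ge d_{\mathcal G}$ forces $\mathcal G\subset\overline{\mathcal F}$. Theorem 1 then gives $\mathcal H(\mathcal G)\subset\overline{\mathcal F}$. ∎

## C Theorem 3: Generalization of the Generator

**Covering the head.** Let $\mathcal F_1=\{u\in\mathcal F:|u|\le1\}$. Write $u\in\mathcal F_1$ as $\psi\circ g$ with $\psi\in\mathcal C$, and replace $\psi$ by $\mathrm{clip}_{[-1,1]}\circ\psi$. Lemma 1 then gives
$$u=(1-h_\kappa(g'))\,b+h_\kappa(g')\,b',\qquad g'\in\mathcal G,\quad b,b'\in[-1,1].$$
Differentiating in $\kappa$ shows that $|h_\kappa-h_{\kappa'}|\le|\kappa-\kappa'|$. Since $h_\kappa$ is nondecreasing, $h_\kappa\circ\mathcal G$ has pseudo-dimension at most $V$.

By Haussler's bound [15], a $[0,1]$-valued class of pseudo-dimension $V$ has an $r$-net of size at most $e(V+1)(2e/r)^V$ in $L^1$ of any distribution. Discretizing $b$, $b'$ and $\kappa$, we obtain $[-1,1]$-valued $r$-nets of $\mathcal F_1$ of size at most $N(r)$, where $\log N(r)\le CV\log(e/r)$ for $r\le1$.

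**Bounding the sampling error.** By (3),
$$\varepsilon_n^2=4\sup_{u\in\mathcal F_1}\big\{(P-P_n)u-\tfrac12(P+P_n)u^2\big\}.$$
Let $x_i$ be the sample, $x_i'$ an independent copy, and $\sigma_i$ independent uniform signs. Jensen's inequality, exchange of $x_i$ with $x_i'$, and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbb Ee^{n\varepsilon_n^2/8}&\le\mathbb E\exp\Big(\tfrac12\sup_{u\in\mathcal F_1}\sum_i\big[\sigma_i(u(x_i')-u(x_i))-\tfrac12u(x_i')^2-\tfrac12u(x_i)^2\big]\Big)\\&\le\mathbb E\exp\Big(\sup_{u\in\mathcal F_1}\sum_i\big[\sigma_iu(x_i)-\tfrac12u(x_i)^2\big]\Big)\le N(r)\,e^{2nr}.\end{aligned}$$
The last step uses that $z\mapsto\pm z-z^2/2$ is 2-Lipschitz on $[-1,1]$, and that $\cosh z\le e^{z^2/2}$. Taking $r=V/n$ and applying Markov's inequality bounds $\varepsilon_n$ as claimed.

**Using the triangle inequality.** By Corollary 2, $|d_{\mathcal F}(P_n,Q)-d_{\mathcal F}(P,Q)|\le\varepsilon_n$ for all $Q$, with equality at $Q=P$. For $Q\in\mathcal Q$,
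$$d_{\mathcal F}(P,\hat Q)\le\varepsilon_n+d_{\mathcal F}(P_n,Q)\le2\varepsilon_n+d_{\mathcal F}(P,Q).$$
Under the last hypothesis of the theorem,
$$\chi_2(Q,\hat Q)=d_{\mathcal F}(Q,\hat Q)\le2d_{\mathcal F}(P_n,Q)\le2\chi_2(P,Q)+2\varepsilon_n .$$
Adding $\chi_2(P,Q)$ and using the triangle inequality for $\chi_2$ completes the proof. ∎
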